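\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ef}{\mathcal E_{\mathrm f}}
\newcommand{\Es}{\mathcal E_{\mathrm s}}
\newcommand{\eps}{\varepsilon}

\title[Arithmetic limits on multi-rate attitude estimation]
{Arithmetic Limits on Multi-rate Rigid Body Attitude Estimation for Band-limited Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The attitude of a rigid body is to be estimated from point samples of its angular velocity at unit intervals and of known inertial directions at intervals $r>1$. The angular velocity has bandwidth $\sigma$ and the noise is bounded. We show that what any estimator can achieve depends on the arithmetic of $r$. The critical bandwidth is $\frac{2\pi}{p}\lfloor\frac{p+q}{2}\rfloor$ for $r=p/q$ in lowest terms, $\pi(1+1/r)$ for irrational $r$, and $\pi$ in the worst case over time-varying integer gaps. At or above it, the worst-case error of every estimator stays positive as the noise vanishes, for every bound on the angular speed. Below it, a causal estimator has vanishing error if the speed bound is small enough. For constant $r$ and sufficiently small speed and noise, the minimax smoothing error equals the noise level times a gain $\Gamma$, up to a factor of ten. The corresponding lower bound needs no restriction on the speed. For $\sigma$ in an explicit interval above the Nyquist frequency of the gyro, $\Gamma=\exp(\kappa/\delta+O(\log(1/\delta)))$ at $r=p/q+\delta$, with an explicit $\kappa>0$, while $\Gamma=O(\delta^{-3})$ at $r=p/q-\delta$. For irrational $r$, the gain grows at most polynomially near the critical bandwidth if and only if the partial quotients of $r$ have bounded averages. For almost every $r$ it grows faster, and we determine its exact lower rate of growth.
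\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A vehicle usually infers its orientation from a fast rate gyro and slower sensors of known inertial directions. The ratio of the two sampling periods is rarely treated as a design parameter. Bhatt, Sanyal and Sukumar \cite{BSS} distinguish three cases: the ratio is an integer (Case-1), a time-varying integer (Case-2), or a non-integer (Case-3). They assume that the true attitude follows a trapezoidal recursion in the gyro samples. Under that assumption they reduce all three cases to one measurement sequence and treat them with one variational filter. They leave error bounds under bounded noise for future work. We ask how far such results can be extended to continuous motions, by any estimator, and whether the three cases remain equivalent.

Other multi-rate attitude observers include the predictor of Khosravian et al.\ \cite{Khos} and the intermittent observer of Berkane and Tayebi \cite{BT}. Wang and Tayebi \cite{WT} obtain global asymptotic stability for asynchronous vector measurements with arbitrary bounded gaps. These three works assume that the angular velocity is known continuously, so the interaction of two sampling clocks does not arise in them.

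For rotations about a fixed axis, the problem is to recover a function from its values on one lattice and its derivative on another. Derivative sampling at a common rate goes back to Jagerman and Fogel \cite{JF} and Papoulis \cite{Pap}. Cheung and Marks \cite{CM} observed that some such schemes are ill-posed. For commensurate rates there are general matrix rank criteria \cite{VB}, and unions of incommensurate lattices, without derivatives, were studied by Walnut \cite{Wal}. When derivatives are sampled only where the function is also sampled, the critical bandwidth is $\pi$ times the density of the data; see Landau \cite{Lan} and Gr\"ochenig, Romero and St\"ockler \cite[Theorem 1.3]{GRS}. With gyro period $1$ and vector period $r$, this count suggests the value $\pi(1+1/r)$ and a problem that varies continuously with $r$.

We show that the count can fail, and that where it is correct it can hide very large noise amplification. For motions whose angular velocity has bandwidth $\sigma$, the results are as follows.
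\begin{enumerate}
\item The critical bandwidth for a constant ratio is
\begin{equation}\label{eq:crit}
\sigma_*(r)=\begin{cases}
\dfrac{2\pi}{p}\Big\lfloor\dfrac{p+q}{2}\Big\rfloor, & r=p/q\text{ in lowest terms},\\[2mm]
\pi(1+1/r), & r\text{ irrational}.
\end{cases}
\end{equation}
In Case-2 it is $\pi$ (Theorem \ref{thm:crit}). In particular, a vector sensor read at every $n$th gyro sample raises the critical bandwidth above $\pi$ exactly when $n$ is odd.
\item For constant $r$ and $\sigma<\sigma_*(r)$, a scalar gain $\Gamma(r,\sigma)$ determines the minimax smoothing error on $\SO$ up to a factor of ten, when speed and noise are small (Theorem \ref{thm:red}).
\item For $\pi(p+q-1)/p<\sigma<\pi(p+q)/p$, the gain is exponentially large in $1/|r-p/q|$ just above $p/q$ and at most polynomially large just below it (Theorem \ref{thm:res}).
\item For irrational $r$ and $\sigma$ near $\sigma_*(r)$, the gain is governed by the exponential of the sum of the partial quotients of $r$ (Theorem \ref{thm:cf} and Corollary \ref{cor:ae}).
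\end{enumerate}
The lower bounds apply to all estimators, including noncausal ones, and to every positive bound on the angular speed. For constant $r$, the matching upper bounds on $\SO$ require a speed of at most $c_0/\Gamma$, with $c_0$ an absolute constant. They use a set-membership estimator, not a recursive filter. The motions behind the lower bounds do not obey the trapezoidal recursion, so they limit extensions of \cite{BSS} without contradicting it. To our knowledge, \eqref{eq:crit} and the estimates of $\Gamma$ are new for scalar signals as well.

Several tools are borrowed. The two-point lower bound and the set-membership upper bound are standard in optimal recovery \cite{MR}, and we use Beurling's weak limits as presented in \cite{GRS}. The count behind \eqref{eq:crit} resembles the periodicity theorem of Fine and Wilf \cite{FW}. Rotations of a circle with a hole also govern certain Gabor frames \cite{DS}. The sawtooth sums of Section \ref{sec:6} go back to Ostrowski \cite{Ost}, and sums of partial quotients play a similar role for Sudler products \cite{AB}.

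Section \ref{sec:2} formulates the problem, and Section \ref{sec:3} reduces it to a scalar one. Section \ref{sec:4} analyzes the combined aliasing of the two sensors. Section \ref{sec:5} finds the critical bandwidths, and Section \ref{sec:6} estimates the gain. Examples and conclusions follow in Sections \ref{sec:7} and \ref{sec:8}.

\section{Problem formulation and notation}\label{sec:2}

\subsection{Notation and preliminaries}
We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for its supremum over $\R$. For real $x$, the fractional part is $\{x\}$ and the distance to $\Z$ is $\langle x\rangle$. The matrix $v^\times$ represents the cross product with $v\in\R^3$. The principal angle $d(R,\tilde R)$ of $\tilde R\T R$ is a bi-invariant distance on $\SO$, and
\begin{equation}\label{eq:dist}
\tfrac2\pi\, d(R,\tilde R)\le|\tilde R\T R-I|\le d(R,\tilde R).
\end{equation}

Let $B_\sigma$ be the space of bounded continuous functions whose Fourier transform is supported in $[-\sigma,\sigma]$. Values may be scalars, vectors or matrices. We take $\sigma\ge1$ throughout. We use the following classical facts \cite{Boas}.
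\begin{itemize}
\item Bernstein's inequality $\|f'\|\le\sigma\|f\|$ holds. Hence a bounded sequence in $B_\sigma$ has a subsequence that converges in $B_\sigma$ locally uniformly, together with its derivatives.
\item A nonzero $f\in B_\sigma$ satisfies $\int\log|f(t)|\,(1+t^2)^{-1}dt>-\infty$. Hence it cannot decay exponentially on a half-line.
\item If $\sigma<\pi$ and $f\in B_\sigma$ vanishes at all points of a translate of $\Z$ in a half-line, then $f=0$ (Carlson's theorem).
\end{itemize}

\subsection{Motions and multi-rate measurements}
The unit of time is the gyro period. Let $\mathcal M(\sigma,\rho)$ be the set of curves $R:\R\to\SO$ with
\[
\dot R=R\Omega^\times,\qquad \Omega\in B_\sigma,\qquad\|\Omega\|\le\rho .
\]
The attitude itself is unrestricted. The gyro is read at times $i=0,1,\dots$ and the vector sensors at times $s_0=0<s_1<\cdots$. The three cases are:
\begin{itemize}
\item[] \textbf{Case-1:} $s_j=rj$ with an integer $r\ge2$.
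\item[] \textbf{Case-2:} the gaps $s_{j+1}-s_j$ are arbitrary integers in $[n_1,n_2]$, for given integers $1\le n_1<n_2$.
\item[] \textbf{Case-3:} $s_j=rj$ with a non-integer $r>1$, rational or irrational.
\end{itemize}
Let $E$ be the matrix of known inertial directions, of rank three. The measurements are $\Omega_i^m$ and $U_j^m=(R_j^m)\T E$, where $R^m_j\in\SO$ and
\begin{equation}\label{eq:noise}
|\Omega_i^m-\Omega(i)|\le\eps,\qquad d(R_j^m,R(s_j))\le\eps .
\end{equation}
The matrix $U^m_j$ determines $R^m_j$. All sampling times are known to the estimator. A motion that satisfies \eqref{eq:noise} is called \emph{consistent} with the measurements.

\subsection{Minimax errors and the noise gain}
The minimax filtering error is
\[
\Ef(\eps)=\limsup_{t\to\infty}\ \inf_{\hat R}\ \sup\ d(\hat R,R(t)).
\]
Here $\hat R$ is any function of the measurements taken in $[0,t]$. The supremum runs over $R\in\mathcal M(\sigma,\rho)$, over all noise allowed by \eqref{eq:noise}, and in Case-2 over all schedules. The minimax smoothing error $\Es(\eps)$ is defined in the same way, with all measurements in $[0,\infty)$ available. Clearly $\Es\le\Ef$.

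For $r>1$ and a scalar function $f$, put
\[
\begin{gathered}
N(f)=\max\Big\{\sup_{i\in\Z}|f'(i)|,\ \sup_{j\in\Z}|f(rj)|\Big\},\\
\Gamma(r,\sigma)=\sup\{\|f\|:f\in B_\sigma,\ N(f)\le1\}.
\end{gathered}
\]
We call $\Gamma\in[1,\infty]$ the \emph{noise gain}. It is nondecreasing in $\sigma$. Real and complex $f$ give the same value, as one sees from $\operatorname{Re}(e^{\ii\theta}f)$.

\section{Reduction to a scalar sampling problem}\label{sec:3}

\begin{lemma}\label{lem:usc}
Let $\sigma_n\to\sigma$. Suppose that either $r_n=r$ for all $n$, or $r_n\to r$ with $r$ irrational. Then $\limsup\Gamma(r_n,\sigma_n)\le\Gamma(r,\sigma)$.
\end{lemma}

\begin{proof}
Let $0<A<\limsup\Gamma(r_n,\sigma_n)$. Along a subsequence there are $f_n\in B_{\sigma_n}$ with $\|f_n\|=1$, whose samples for the ratio $r_n$ are at most $1/A$ in modulus. Choose $t_n$ with $|f_n(t_n)|\to1$. Along a further subsequence, $f_n(\cdot+t_n)$ converges to some $f\in B_\sigma$ with $\|f\|=1$, and the lattices $\Z-t_n$ and $r_n\Z-t_n$ converge to $\Z+\alpha$ and $r\Z+\beta$. Thus $|f'|\le1/A$ on $\Z+\alpha$ and $|f|\le1/A$ on $r\Z+\beta$.

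For each $\eta>0$ there is a number $\tau$ within $\eta$ of both limit lattices. If $r_n=r$, take $\tau=-t_n$ with $n$ large. If $r$ is irrational, use the density of $\Z+r\Z$. By Bernstein's inequality $N(f(\cdot+\tau))\le1/A+\sigma^2\eta$. Hence $\Gamma(r,\sigma)\ge A$.
\end{proof}

\begin{theorem}\label{thm:red}
Consider Case-1 or Case-3, and let $\Gamma=\Gamma(r,\sigma)$. There is an absolute constant $c_0\in(0,1)$ for which the following hold.
\begin{enumerate}
\item[(a)] For all $\rho>0$ and $\eps>0$,
\[
\Ef(\eps)\ge\Es(\eps)\ge\min\{\Gamma\eps,\ \rho/\sigma,\ \pi/2\}.
\]
\item[(b)] If $\Gamma<\infty$ and $\rho\le c_0/\Gamma$, then $\Es(\eps)\le10\,\Gamma\eps$ for all $\eps\ge0$, and $\Ef(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
In particular, $\Gamma\eps\le\Es(\eps)\le10\,\Gamma\eps$ when $\rho\le c_0/\Gamma$ and $\eps\le\rho/(\sigma\Gamma)$.
\end{theorem}

\begin{proof}
(a) Let $A$ be smaller than the stated minimum. By scaling, there are a real $f\in B_\sigma$ and a time $t_0$ with
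\[
N(f)<\eps,\qquad |f(t_0)|>A,\qquad\|f\|<\min\{\rho/\sigma,\pi/2\}.
\]
There are arbitrarily large integers $n$ that are arbitrarily close to $r\Z$. For these, $N(f(\cdot-n))\le\eps$. Fix a unit vector $e$. The two motions $R^\pm(t)=\exp(\pm f(t-n)e^\times)$ belong to $\mathcal M(\sigma,\rho)$, and both are consistent with $\Omega_i^m\equiv0$, $R_j^m\equiv I$. Their distance at time $t_0+n$ exceeds $2A$. Every estimate is therefore more than $A$ away from one of them.

(b) The estimator returns the value at time $t$ of any motion in $\mathcal M(\sigma,\rho)$ that is consistent with the available measurements. We must compare two such motions $R$ and $\tilde R$. Put $X=\tilde R\T R-I$ and $\nu=\Omega-\tilde\Omega\in B_\sigma$. Then $\|X\|\le2$ and
\begin{equation}\label{eq:X}
\dot X=\nu^\times+X\Omega^\times-\tilde\Omega^\times X .
\end{equation}
We claim that if both are consistent with the same measurements throughout $[t_0-T,t_0+T]$, where $T\ge1$, then
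\begin{equation}\label{eq:local}
|X(t_0)|\le6\,\Gamma\eps+O(e^{-cT}).
\end{equation}
Here and below, $c>0$ and the implied constants depend only on $r$ and $\sigma$.

Fix a real Schwartz function $V$ with $\int V=1$ and spectrum in $[-1,1]$. Let $J(t)=\mathbf 1_{t>0}-\int_{-\infty}^tV$. Then $J$ is integrable, and its distributional derivative is the Dirac mass minus $V$. Put $C_0=\max\{\|V\|_{L^1},\|J\|_{L^1}\}$, $c_0=1/(24C_0)$ and $\eta=c_0/\Gamma$. By Lemma \ref{lem:usc} there is $\sigma'>\sigma$ with $\Gamma(r,\sigma')\le\frac32\Gamma$.

Let $\chi(t)=\exp(-\eta(t-t_0)^2/T)$. On $[t_0-T,t_0+T]$ we have $|\dot\chi|\le2\eta\chi$. Outside this interval, $\chi$ and $\dot\chi$ are $O(e^{-cT})$. Truncating the Gaussian Fourier transform of $\chi$ gives a real function $\chi_0$ with spectrum in $[\sigma-\sigma',\sigma'-\sigma]$ and $\|\chi-\chi_0\|=O(e^{-cT})$. By \eqref{eq:X}, the function $Y=\chi X$ satisfies
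\[
\dot Y=W+P,\qquad W=\chi_0\nu^\times\in B_{\sigma'},\qquad\|P\|\le2(\rho+\eta)\|Y\|+O(e^{-cT}).
\]
Moreover $|W(i)|$ and $|Y(rj)|$ are at most $2\eps+O(e^{-cT})$ for all $i,j\in\Z$.

Put $G=V*Y+J*W\in B_{\sigma'}$. Since $Y=V*Y+J*\dot Y$, we have
\[
Y-G=J*P,\qquad\dot G=W+V*P .
\]
Apply the definition of $\Gamma(r,\sigma')$ to $u\T Gv$ for unit vectors $u,v$. This gives
\[
\|G\|\le\tfrac32\Gamma\,(2\eps+C_0\|P\|)+O(e^{-cT}).
\]
As $\Gamma\ge1$ and $\rho\le\eta$, it follows that
\[
\|Y\|\le3\Gamma\eps+3C_0\Gamma\|P\|+O(e^{-cT})\le3\Gamma\eps+\tfrac12\|Y\|+O(e^{-cT}).
\]
This proves \eqref{eq:local}. Taking $T=t_0\to\infty$ and using \eqref{eq:dist}, we obtain $\Es(\eps)\le3\pi\Gamma\eps$.

Suppose that $\Ef(\eps)$ does not tend to zero. Then there are $\eps_n\to0$, $t_n\to\infty$ and pairs of motions, consistent with common measurements on $[0,t_n]$, whose distance at $t_n$ is bounded below. Translate $t_n$ to the origin and pass to a locally uniform limit. This gives a pair in $\mathcal M(\sigma,\rho)$ with $X(0)\neq0$ and, by \eqref{eq:local}, $|X(-T)|=O(e^{-cT})$.

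By \eqref{eq:X}, the function $t\mapsto\int_t^{t+1/\sigma}\nu$ decays exponentially as $t\to-\infty$. It belongs to $B_\sigma$, so it vanishes. The Fourier multiplier of this moving integral has no zero in $[-\sigma,\sigma]$, so $\nu=0$. Then $R\tilde R\T$ is constant, and hence so is $|X|$. This contradicts $X(0)\ne0$ and the decay of $X$.
\end{proof}

\section{Aliasing chains}\label{sec:4}

In this section $r>1$ and $\sigma<\pi(1+1/r)$. Constants $C$ depend only on $r$, uniformly on compact subsets of $(1,\infty)$. We measure frequency in cycles per vector sample and put
\[
e_y(t)=e^{2\pi\ii yt/r},\qquad b=\frac{r(\sigma-\pi)}{2\pi}<\frac12,\qquad
\varphi(x)=\log\frac{r-2x}{r+2x}\quad(|x|\le\tfrac12).
\]
The function $\varphi$ is odd and strictly decreasing. The band $[-\sigma,\sigma]$ becomes $|y|\le r/2+b$. The vector sensors identify frequencies modulo $1$, and the gyro identifies them modulo $r$.

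Let $b'<1/2$. A class modulo $r$ meets the band $|y|\le r/2+b'$ in at most two points. If there are two, they form a \emph{pair} $x\pm r/2$ with $|x|\le b'$. The other frequencies in the band are called \emph{single}.

A \emph{$b'$-chain} is a sequence $x_1,\dots,x_n\in[-b',b']$ with $x_{k+1}\equiv x_k+r\pmod1$. Its \emph{nodes} and \emph{heights} are
\[
v_0=x_1-\frac r2,\qquad v_k=x_k+\frac r2,\qquad S_0=0,\qquad S_k=\sum_{j=1}^k\varphi(x_j).
\]
Modulo $1$ we have $v_k\equiv v_0+kr$, and $v_k\equiv x_{k+1}-r/2$ for $k<n$. Thus the gyro confuses the two members of each pair, while the vector sensors confuse the upper member of one pair with the lower member of the next.

\begin{lemma}\label{lem:low}
For every $b$-chain with distinct points,
\[
\Gamma(r,\sigma)\ge\frac{\max_ke^{S_k}}{1+e^{S_n}}.
\]
\end{lemma}

\begin{proof}
Consider
\begin{equation}\label{eq:hidden}
f=\sum_{k=1}^n(-1)^k\big(e^{S_{k-1}}e_{x_k-r/2}+e^{S_k}e_{x_k+r/2}\big)\in B_\sigma .
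\end{equation}
At an integer time the two exponentials in the $k$th term are equal, and
\[
(x_k-r/2)e^{S_{k-1}}+(x_k+r/2)e^{S_k}=0.
\]
Hence $f'$ vanishes on $\Z$. On $r\Z$ the sum telescopes, so $N(f)\le1+e^{S_n}$. The $2n$ frequencies are distinct. Each coefficient is therefore a mean value of $fe_{-y}$ for some $y$, and is at most $\|f\|$ in modulus.
\end{proof}

For upper bounds we localize in frequency. For $0<w\le1$, let $\psi\ge0$ be the Fej\'er kernel whose Fourier transform at $2\pi y/r$ is $(1-|y|/w)_+$.

\begin{lemma}\label{lem:loc}
Let $f\in B_\sigma$ with $N(f)\le1$. Put $f_y=\psi*(e_{-y}f)$ and $M=\sup_y\|f_y\|<\infty$. Then $f_y=0$ for $|y|>r/2+b+w$, and $\|f\|\le CM/w$. For every real $y$,
\begin{align}
\Big\|\sum_{k\in\Z}f_{y+k}\Big\|&\le1,\label{eq:V}\\
\Big\|\sum_{k\in\Z}(y+kr)f_{y+kr}\Big\|&\le\frac r{2\pi}+w\sum_{k\in\Z}\|f_{y+kr}\|.\label{eq:G}
\end{align}
\end{lemma}

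\begin{proof}
The first assertion follows by comparing spectra. The triangles centered on $w\Z$ sum to one, so $f=\sum_ke_{kw}f_{kw}$, with at most $C/w$ nonzero terms. This gives the second assertion. Poisson summation gives
\begin{align*}
\sum_kf_{y+k}(t)&=r\sum_j\psi(t-rj)\,e_{-y}(rj)f(rj),\\
\sum_k(f')_{y+kr}(t)&=\sum_i\psi(t-i)\,e_{-y}(i)f'(i),
\end{align*}
and also $r\sum_j\psi(t-rj)=\sum_i\psi(t-i)=1$. Both sums on the left are therefore bounded by $1$. Finally, $(f')_y=(2\pi\ii y/r)f_y+(f_y)'$, and $\|(f_y)'\|\le(2\pi w/r)\|f_y\|$ by Bernstein's inequality.
\end{proof}

The gyro carries little information near frequency zero, so nodes near $\Z$ need care. Call a node $v_k$ \emph{low} if $\langle v_k\rangle<2w$.

\begin{lemma}\label{lem:up}
Let $b\ge0$, $0<w\le\frac14\min\{1,r-1\}$ and $b+w<\frac12$. Suppose that every $(b+w)$-chain has length at most $L$, and that $\langle kr\rangle\ge4w$ for $1\le k\le L$. Then each such chain has at most one low node.

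Suppose also that each maximal $(b+w)$-chain has an index $s\in\{0,\dots,n\}$, equal to the index of its low node if there is one, such that
\begin{equation}\label{eq:H}
S_{k'}-S_k\le H\quad(k\le k'\le s),\qquad S_k-S_{k'}\le H\quad(s\le k\le k').
\end{equation}
Then $\Gamma(r,\sigma)\le Cw^{-3}e^H$. In particular, any common upper bound on $\max_kS_k-\min_kS_k$ can serve as $H$.
\end{lemma}

\begin{proof}
The nodes of a chain are $4w$-separated modulo $1$, so at most one is low. The same separation of $0,r,\dots,Lr$ gives $4wL\le1$.

Take $f$ as in Lemma \ref{lem:loc}, and use the band $|y|\le r/2+b+w$. If $y$ is single and $|y|\ge2w$, then \eqref{eq:G} gives $\|f_y\|\le C/w$.

Every pair belongs to a maximal chain. Fix one and put $u_k^\pm=\|f_{x_k\pm r/2}\|$. From \eqref{eq:G},
\[
(r/2\pm x_k-w)\,u_k^\pm\le(r/2\mp x_k+w)\,u_k^\mp+r/(2\pi),
\]
and therefore
\begin{equation}\label{eq:step1}
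u_k^\pm\le e^{\pm\varphi(x_k)+Cw}\,u_k^\mp+C .
\end{equation}
A class modulo $1$ contains at most one upper and one lower member of a pair, and at most $C$ single frequencies. For $k\ne s$, all single frequencies in the class of $v_k$ have modulus at least $2w$. So \eqref{eq:V} gives
\begin{equation}\label{eq:step2}
|u_k^+-u_{k+1}^-|\le C/w\qquad(0\le k\le n,\ k\ne s),
\end{equation}
where $u_0^+=u_{n+1}^-=0$ because the chain is maximal.

Iterate \eqref{eq:step1} and \eqref{eq:step2} from the left end for $k\le s$, and from the right end for $k>s$. By \eqref{eq:H},
\[
u_k^\pm\le Cw^{-1}L\,e^{H+CwL}\le Cw^{-2}e^H\qquad(1\le k\le n).
\]
It remains to treat single $y$ with $|y|<2w$. Every other member of its class modulo $1$ has modulus at least $2w$ and has already been bounded. So \eqref{eq:V} bounds $f_y$ too. Thus $M\le Cw^{-2}e^H$, and Lemma \ref{lem:loc} completes the proof.
\end{proof}

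\section{The critical bandwidth in the three cases}\label{sec:5}

\begin{theorem}\label{thm:crit}
In Case-1 and Case-3 let $\sigma_*$ be given by \eqref{eq:crit}. In Case-2 let $\sigma_*=\pi$.
\begin{enumerate}
\item[(a)] If $\sigma\ge\sigma_*$, then $\Ef(\eps)\ge\Es(\eps)\ge\min\{\rho/\sigma,\pi/2\}$ for all $\rho>0$ and $\eps>0$.
\item[(b)] If $\sigma<\sigma_*$, then $\lim_{\eps\to0}\Ef(\eps)=0$ for all sufficiently small $\rho>0$. In Case-2 this holds for every $\rho$.
\end{enumerate}
For constant $r$, the gain $\Gamma(r,\sigma)$ is finite if and only if $\sigma<\sigma_*(r)$.
\end{theorem}

\begin{proof}
For constant $r$, Theorem \ref{thm:red} shows that it suffices to prove the last assertion.

\emph{Rational $r$, $\sigma\ge\sigma_*$.} Let $r=p/q$ and $D=\lfloor(p+q)/2\rfloor$, so that $D<p$. Real trigonometric polynomials of period $p$ and degree at most $D$ form a subspace of $B_{\sigma_*}$ of dimension $2D+1\ge p+q$. The equation $N(f)=0$ imposes $q$ conditions on $f$ and $p$ conditions on $f'$. Since $D<p$, every such polynomial satisfies $\sum_{i=0}^{p-1}f'(i)=0$. At most $p+q-1$ conditions are therefore independent. So there is a nonzero solution, and $\Gamma=\infty$.

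\emph{Rational $r$, $\sigma<\sigma_*$.} Now $r/2+b<D/q\le(r+1)/2$. Fix $b'>b$ with $r/2+b'<D/q$. Let $F$ be a coset of $q^{-1}\Z=\Z+r\Z$. Let $z:F\to\mathbb C$ be supported in the band $|y|\le r/2+b'$ and satisfy
\begin{equation}\label{eq:fibre}
\sum_kz(y+k)=0,\qquad\sum_k(y+kr)\,z(y+kr)=0\qquad(y\in F).
\end{equation}
We show that $z=0$. By the second equation, $z$ vanishes at every nonzero single frequency, and $z(x+r/2)=-e^{\varphi(x)}z(x-r/2)$ on pairs. Modulo $1$, the set $F-r/2$ has $q$ points, which $x\mapsto x+r$ permutes cyclically.

Suppose first that one of these points lies outside $[-b',b']$. The pairs then split into maximal chains of length less than $q$. The nodes of each chain are distinct modulo $1$, so at most one is an integer. At every other node the first equation in \eqref{eq:fibre} reads
\[
z(x_k+r/2)+z(x_{k+1}-r/2)=0,
\]
with one term absent at an end of the chain. Solving inward from both ends shows that $z$ vanishes on all pairs. If $0\in F$, the first equation then gives $z(0)=0$.

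Suppose next that all $q$ points lie in $[-b',b']$. Then $F$ has at least $p+q$ points in the band. Because $r/2+b'<D/q$, it has at most $2D\le p+q$ such points, and at most $2D-1$ if $0\in F$. Hence $0\notin F$ and $p+q$ is even. By coprimality, $q$ is odd. Going once around the cycle multiplies $z(x+r/2)$ by $(-1)^q\exp(\sum\varphi)$, which is negative. So again $z=0$.

It follows that, for any $z$ supported in the band, $\max|z|$ is at most a constant times the largest modulus of a left-hand side of \eqref{eq:fibre}. The constant can be chosen independently of $F$. Otherwise a limit of normalized examples on convergent cosets would be a nonzero solution supported in the closed band.

Apply this bound to $z(y)=f_y(t)$ from Lemma \ref{lem:loc}, with $w\le\min\{1,b'-b\}$. We obtain $M\le C'(1+wM)$, with $C'$ independent of $f$ and $w$. Fixing $w\le1/(2C')$ bounds $M$, and hence $\|f\|$. So $\Gamma<\infty$.

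\emph{Irrational $r$.} If rationals $r_n$ tend to $r$, their numerators tend to infinity, so $\sigma_*(r_n)\to\sigma_*(r)$. Lemma \ref{lem:usc} then gives $\Gamma(r,\sigma_*(r))=\infty$.

Now let $\pi\le\sigma<\sigma_*$, and fix $b'\in(b,1/2)$. Every orbit of the rotation by $r$ leaves $[-b',b']$ within a uniformly bounded number of steps. So $b'$-chains have bounded length, and Lemma \ref{lem:up} applies for small $w$. Hence $\Gamma<\infty$. Smaller $\sigma$ are covered by monotonicity.

\emph{Case-2.} The interval $[n_1,n_2]$ contains an even integer $n$. The schedule with constant gap $n$ is admissible and $\sigma_*(n)=\pi$, which proves (a).

For (b), use the set-membership estimator and the limiting argument at the end of the proof of Theorem \ref{thm:red}. Failure would give two motions with $X(0)\neq0$, with $\nu=0$ on the negative part of a translate of $\Z$, and with $X=0$ at some point of $[-n_2,0]$. Carlson's theorem gives $\nu=0$. Then $|X|$ is constant, a contradiction.
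\end{proof}

\section{Noise amplification for non-integer ratios}\label{sec:6}

\subsection{Ratios close to a rational number}
Fix $r_0=p/q>1$ in lowest terms, and fix $\sigma$ with
\begin{equation}\label{eq:window}
\pi(p+q-1)/p<\sigma<\pi(p+q)/p .
\end{equation}
Let $\mathcal C=\{(2j-q+1)/(2q):0\le j<q\}$, and define
\[
\gamma=\frac{p\sigma/\pi-(p+q-1)}{2q}\in\Big(0,\frac1{2q}\Big),\qquad
\Psi(y)=\frac1q\int_0^y\sum_{c\in\mathcal C}\log\frac{r_0+2(c+u)}{r_0-2(c+u)}\,du .
\]
The integrand is odd and strictly increasing in $u$. Hence $\Psi$ is even and strictly increasing in $|y|$ for $|y|\le 1/(2q)$, and $\kappa:=\Psi(\gamma)>0$.

\begin{theorem}\label{thm:res}
Under \eqref{eq:window}, there is a constant $C=C(r_0,\sigma)$ such that, for all sufficiently small $\delta>0$,
\[
C^{-1}e^{\kappa/\delta}\le\Gamma(r_0+\delta,\sigma)\le C\delta^{-3}e^{\kappa/\delta},\qquad
\Gamma(r_0-\delta,\sigma)\le C\delta^{-3}.
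\]
\end{theorem}

\begin{proof}
Let $r=r_0+\delta$, where $\delta\ne0$ is small and of either sign, and let $w=|\delta|/4$. Constants in this proof depend on $r_0$ and $\sigma$. We have $b=\max\mathcal C+\gamma+O(|\delta|)$.

Consider a $(b+w)$-chain of length $n\ge q$. Write $x_k=c_k+y_k$ with $c_k\in\mathcal C$ and $|y_k|\le1/(2q)$. Modulo $1$, any $q$ consecutive points of the chain that include $x_k$ approximate all of $\mathcal C+y_k$ to within $q|\delta|$. Since they lie in $[-b-w,b+w]$, we get $|y_k|\le\gamma+C|\delta|$. As $\gamma<1/(2q)$, it follows that
\[
y_{k+1}=y_k+\delta,\qquad c_{k+1}\equiv c_k+r_0\pmod1 .
\]
Conversely, any such sequence with $|y_k|\le\gamma-C|\delta|$ is a $b$-chain with distinct points.

All $(b+w)$-chains therefore have length at most $L=2\gamma/|\delta|+C$. For $1\le k\le L$,
\[
\langle kr\rangle\ge\min\{k|\delta|,\ 1/q-k|\delta|\}\ge|\delta|=4w .
\]
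So the first hypotheses of Lemma \ref{lem:up} hold.

Put $y_0=y_1-\delta$. A block of $q$ consecutive terms $\varphi(x_j)$ starting at index $k$ sums to $-q\Psi'(y_k)+O(|\delta|)$. There are $O(1/|\delta|)$ blocks, so comparison with an integral gives
\begin{equation}\label{eq:height}
S_k=\frac{\Psi(y_0)-\Psi(y_k)}{\delta}+O(1)\qquad(0\le k\le n).
\end{equation}
Chains shorter than $q$ have heights $O(1)$.

Let $\delta>0$. By \eqref{eq:height}, the heights of any chain oscillate by at most $\kappa/\delta+O(1)$, and Lemma \ref{lem:up} gives the upper bound. Now take a $b$-chain in which $y_k$ runs from $-\gamma+O(\delta)$ to $\gamma+O(\delta)$. It has $S_n=O(1)$ and $\max_kS_k=\kappa/\delta+O(1)$. Lemma \ref{lem:low} gives the lower bound.

Let $\delta<0$. By \eqref{eq:height}, the heights now decrease while $y_k>0$ and increase while $y_k<0$, up to $O(1)$. If the chain has no low node, choose $s$ to minimize $|y_s|$. Then \eqref{eq:H} holds with $H=O(1)$.

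Suppose instead that $v_s$ is low. Since $\mathcal C\pm r_0/2\subset(2q)^{-1}\Z$, the number $y_s$ is within $O(|\delta|)$ of $(2q)^{-1}\Z$. Together with $|y_s|\le\gamma+O(|\delta|)$, this forces $y_s=O(|\delta|)$. So \eqref{eq:H} again holds with $H=O(1)$, and Lemma \ref{lem:up} gives $\Gamma\le C|\delta|^{-3}$.
\end{proof}

\subsection{Irrational ratios}
Let $r=[a_0;a_1,a_2,\dots]>1$ be irrational, with convergents $p_k/q_k$. Put $\theta_k=|q_kr-p_k|=(-1)^k(q_kr-p_k)$. We use the standard facts \cite{Khin}
\begin{equation}\label{eq:cf}
\frac1{q_{k+1}+q_k}<\theta_k<\frac1{q_{k+1}},\qquad\frac1{a_{k+1}+2}<q_k\theta_k<\frac1{a_{k+1}} .
\end{equation}
Any $q_n$ consecutive points of an orbit of the rotation by $r$ are more than $1/(2q_n)$ apart, and they leave no gap longer than $2/q_n$. Define
\[
\lambda=\log\frac{r+1}{r-1},\qquad A_n=\sum_{k=1}^na_k,\qquad\Delta_n=\log q_n+\sum_{k=0}^{n-1}\frac{a_{k+1}}{q_k} .
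\]
Since $q_n$ grows at least exponentially, $n=O(\Delta_n)$. Constants in this subsection depend only on $r$.

The first part of the next lemma is a form of Ostrowski's classical computation \cite{Ost}. We include the proof.

\begin{lemma}\label{lem:ost}
Let $T(m)=\sum_{j=1}^m(\{jr\}-\frac12)$. Then
\[
\max_{0\le m<q_n}T(m)-\min_{0\le m<q_n}T(m)=\frac{A_n}8+O(n).
\]
For every real $u$ there is an integer $s$ such that, for $0\le m<3q_n$,
\[
\sum_{j=1}^m\varphi\big(\{u+jr\}-\tfrac12\big)=2\lambda T(s)-2\lambda T\big((s+m)\bmod q_n\big)+O(\Delta_n).
\]
\end{lemma}

\begin{proof}
For $1\le j<q_{k+1}$, \eqref{eq:cf} gives $\{jr\}=\{jp_k/q_k\}+(-1)^kj\theta_k/q_k$, except that $1$ must be added when $k$ is odd and $q_k$ divides $j$. Let $m=cq_k+m'<q_{k+1}$ with $0\le m'<q_k$. Summing, and using \eqref{eq:cf} and $c\le a_{k+1}$, we get
\begin{align*}
T(m)-T(m')&=-(-1)^k\,\frac c2\big(1-\theta_k(cq_k+2m'+1)\big)\\
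&=-(-1)^k\,\frac c2\Big(1-\frac c{a_{k+1}}\Big)+O(1).
\end{align*}
Iterate this for $k=n-1,\dots,0$. The quantity $\frac c2(1-c/a_{k+1})$ lies in $[0,a_{k+1}/8]$, and it is $a_{k+1}/8+O(1)$ at $c=\lfloor a_{k+1}/2\rfloor$. Every choice of digits $0\le c<a_{k+1}$ arises from some $m<q_n$. Choosing $c=\lfloor a_{k+1}/2\rfloor$ for one parity of $k$ and $c=0$ for the other proves the first assertion.

Write $\varphi(x)=-2\lambda x+\varphi_0(x)$. The function $\varphi_0$ is smooth and odd, and it vanishes at $\pm1/2$. Its periodic extension is Lipschitz, has mean zero, and has $j$th Fourier coefficient $O(j^{-2})$. Its sum over $q_k$ equally spaced points is therefore $O(1/q_k)$. Its sum over $q_k$ consecutive orbit points is then $O(1/q_k+q_k\theta_k)=O(1/q_k+1/a_{k+1})$. An orbit segment shorter than $3q_n$ splits into at most two blocks of length $q_n$ and at most $a_{k+1}$ blocks of length $q_k$ for each $k<n$. So $\varphi_0$ contributes $O(\Delta_n)$.

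For the linear part, choose $0\le s<q_n$ with $\langle u-sr\rangle\le2/q_n$. The numbers $\{u+jr\}$ and $\{(s+j)r\}$ differ by at most $2/q_n$ unless $\langle(s+j)r\rangle\le2/q_n$. By separation, the exception occurs for $O(1)$ values of $j<3q_n$. Hence
\[
\sum_{j=1}^m\big(\{u+jr\}-\tfrac12\big)=T(s+m)-T(s)+O(1).
\]
Finally, the Denjoy--Koksma inequality \cite{Her} bounds the sum of a mean-zero function over $q_n$ consecutive orbit points by its total variation. It gives $|T(j+q_n)-T(j)|\le2$, so $s+m$ may be reduced modulo $q_n$ at a cost of $O(1)$.
\end{proof}

\begin{theorem}\label{thm:cf}
Let $r>1$ be irrational and $\pi\le\sigma<\sigma_*(r)$. Put $g=r(\sigma_*(r)-\sigma)/\pi$. There is a constant $C=C(r)$ such that, for all $n\ge C$,
\begin{align*}
g\le\frac1{3q_n}\quad&\Longrightarrow\quad\log\Gamma(r,\sigma)\ge\frac\lambda4A_n-C\Delta_n,\\
g\ge\frac3{q_n}\quad&\Longrightarrow\quad\log\Gamma(r,\sigma)\le\frac\lambda4A_n+C\Delta_n .
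\end{align*}
\end{theorem}

\begin{proof}
The complement of $[-b,b]$ in $\R/\Z$ is an arc of length $1-2b=g$.

Let $g\le1/(3q_n)$. The starting points whose first $3q_n-1$ iterates meet this arc form a set of measure less than $1$. So there is a $b$-chain of length $3q_n-1$, and its points are distinct. In the notation of Lemma \ref{lem:ost}, choose $m_1\in[0,q_n)$ and $m_3\in[2q_n,3q_n)$ at which $T((s+m)\bmod q_n)$ is largest. Choose $m_2\in[q_n,2q_n)$ at which it is smallest. Then both $S_{m_2}-S_{m_1}$ and $S_{m_2}-S_{m_3}$ equal $\lambda A_n/4+O(\Delta_n)$. Apply Lemma \ref{lem:low} to the subchain $x_{m_1+1},\dots,x_{m_3}$.

Let $g\ge3/q_n$, and put $w=1/(8q_n)$. Since $g-2w>2/q_n$, every $(b+w)$-chain is shorter than $q_n$. Also $\langle kr\rangle>4w$ for $1\le k<q_n$. By Lemma \ref{lem:ost}, the heights of every such chain oscillate by at most $\lambda A_n/4+O(\Delta_n)$. Apply Lemma \ref{lem:up}, noting that $\log(1/w)=O(\Delta_n)$.
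\end{proof}

\begin{corollary}\label{cor:ae}
Let $r>1$ be irrational, and put $\ell=\log\big(1/(\sigma_*(r)-\sigma)\big)$.
\begin{enumerate}
\item[(a)] As $\sigma\uparrow\sigma_*(r)$, the gain is bounded by a power of $1/(\sigma_*(r)-\sigma)$ if and only if $\sup_nA_n/n<\infty$.
\item[(b)] For Lebesgue almost every $r>1$,
\[
\liminf_{\sigma\uparrow\sigma_*(r)}\frac{\log\Gamma(r,\sigma)}{\ell\log\ell}=\frac3{\pi^2}\log\frac{r+1}{r-1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $q_n\le\prod_{k=1}^n(1+a_k)\le(1+A_n/n)^n$. Since $q_k\to\infty$, we also have $\sum_{k<n}a_{k+1}/q_k=o(A_n)$.

(a) If $A_n=O(n)$, then $\Delta_n=O(n)$. The least $n$ with $q_n\ge3/g$ is $O(\ell)$, so Theorem \ref{thm:cf} gives $\log\Gamma=O(\ell)$. Conversely, suppose that $\log\Gamma=O(\ell)$, and take $g=1/(3q_n)$. Theorem \ref{thm:cf} gives
\[
(\lambda/4-o(1))A_n\le C\log q_n\le Cn\log(1+A_n/n).
\]
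This forces $A_n/n$ to be bounded.

(b) For almost every $r$, L\'evy's theorem gives $\log q_n\sim\pi^2n/(12\log2)$ \cite{Levy}. Moreover, for almost every $r$,
\begin{equation}\label{eq:DV}
\liminf_{n\to\infty}\frac{A_n}{n\log n}=\frac1{\log2}.
\end{equation}
Indeed, Diamond and Vaaler \cite{DV} proved that $A_n-\max_{k\le n}a_k\sim n\log n/\log2$ almost everywhere. Khinchin \cite{Khin35} proved that $A_n/(n\log n)\to1/\log2$ in measure, which gives convergence almost everywhere along a subsequence.

For such $r$ we have $\Delta_n=o(A_n)$. The largest $n$ with $q_n\le1/(3g)$ satisfies $n\sim(12\log2/\pi^2)\ell$. Theorem \ref{thm:cf} and \eqref{eq:DV} show that the lower limit is at least
\[
\frac\lambda4\cdot\frac1{\log2}\cdot\frac{12\log2}{\pi^2}=\frac{3\lambda}{\pi^2}.
\]
For the opposite inequality, take $g=3/q_n$ along a subsequence that attains the lower limit in \eqref{eq:DV}.
\end{proof}

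\section{Numerical examples}\label{sec:7}

The values in this section follow from the formulas above and involve no simulation.

\subsection{Case-1 and Case-2}
The simulations in \cite{BSS} use $r=10$ for Case-1, and gaps between $10$ and $30$ for Case-2. In both settings $\sigma_*=\pi$. The motions $\exp(\pm a(1-\cos\pi t)e^\times)$ give the same noise-free measurements whenever all gaps are even. Slowing the vector sensor from $r=10$ to $r=11$ raises $\sigma_*$ to $12\pi/11$.

\subsection{Case-3}
The simulation in \cite{BSS} uses $r=25/4$. Here $\sigma_*=28\pi/25$, while counting samples would suggest $29\pi/25$.

To see the size of the effect in Theorem \ref{thm:res}, take $\sigma=7\pi/6$. For $r=3$ this is well below $\sigma_*=4\pi/3$. Now let the vector sensor run slightly slow, so that $r=3.001$. The critical bandwidth hardly changes, to $4000\pi/3001$. However, $b=r/12>1/4$, so $x_k=(k-251)/1000$ for $1\le k\le501$ is a $b$-chain. By symmetry $S_{501}=0$. Since $\varphi(-x)\ge4x/r$ for $x\ge0$,
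\[
S_{250}\ge\sum_{j=1}^{250}\frac{4j}{3001}=\frac{125500}{3001}>41.8 .
\]
Lemma \ref{lem:low} gives
\[
\Gamma(3.001,\,7\pi/6)>10^{17}.
\]
By Theorem \ref{thm:red}(a), every estimator then has worst-case error at least
\[
\min\{10^{17}\eps,\ \rho/\sigma,\ \pi/2\},
\]
even though it knows the sampling times exactly. A motion responsible for this is a rotation about a fixed axis, through an angle obtained from \eqref{eq:hidden}.

\section{Conclusion}\label{sec:8}

For band-limited continuous motions, the three multi-rate cases of \cite{BSS} have different limits. With an integer ratio, the critical bandwidth exceeds the Nyquist frequency of the gyro exactly when the ratio is odd. With time-varying integer gaps it does not exceed that frequency in the worst case. With a non-integer ratio it does, but the additional band can come at a large cost in noise. In the interval \eqref{eq:window} this cost is exponential just above $p/q$ and at most polynomial just below it. For almost every ratio it is superpolynomial near the critical bandwidth.

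These results concern point samples of the angular velocity, and the large gains occur only for motions with frequencies above the Nyquist frequency of the gyro. Gyros that integrate or prefilter the signal need a separate analysis. For constant ratios, we proved the lower bounds for every speed bound and the matching upper bounds only for $\rho\le c_0/\Gamma$. The upper bound $10\,\Gamma\eps$ concerns smoothing; for causal estimation we proved only that the error vanishes with the noise. The critical bandwidth at a prescribed larger speed, the sharp causal error, and recursive filters that approach these limits remain open.

\end{document}
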